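# TEMPORAL CAUSAL DISCOVERY WITHOUT THE ALL-PAIRS SCREEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screen-and-test methods for $N$ time series and $L$ lags score all $N^2L$ lagged pairs, and their guarantees require every true cause to pass the screen. This paper removes both restrictions. For arbitrary mechanisms and a perfect test, screened sets that only approximately separate each target from the past suffice for exact recovery. For sparse linear, generalized linear and finite-basis additive autoregressions with sub-Gaussian innovations, the graph is recovered exactly from one trajectory of length $O(L+\log N)$, with work growing as $N^{1.581}$. The result needs bounded signal energy and a minimum edge strength. It needs no faithfulness, marginal correlation margin, mixing condition or bound on out-degree. A smaller exponent would carry over to the light bulb problem. For stable linear systems whose noises share a power-law tail index, the work falls to $(NL)^{1+\varepsilon}$, which is optimal in $N$ up to $\varepsilon$.

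## 1 INTRODUCTION

A sparse system of $N$ series has $O(N)$ causal edges among $N^2L$ candidates. VL-PCMCI (Anonymous, 2027) searches this space by computing every lagged correlation and running conditional-independence (CI) tests on the survivors. Its main theorem assumes a perfect test. It gives exact recovery when all true edges survive and each tested non-edge receives a separating set. Its corollary secures these requirements through two margins: parents must have large marginal correlations, and must outrank the screened non-parents. That paper treats the quadratic screen as unavoidable.

Replacing the screen by a fast correlation search does not solve the problem. Cancelling paths can leave a parent uncorrelated with its child. A few hubs can create $\Theta(N^2)$ correlations stronger than those of the true edges, so even writing down the survivors takes quadratic time.

This paper instead screens against *innovations*, the unpredictable parts of the sources. Innovations are orthogonal, so any variable responds strongly to only a bounded number of them, whatever the out-degrees. A parent may be absent from its child's list, but it is reached by following the lists for a bounded number of steps. The main work is to construct the lists without knowing the graph and without visiting all pairs.

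There are three contributions:

1. **Exactness without screening recall.** The oracle guarantee holds under approximate separation, with a sharp threshold and arbitrary mechanisms (Theorem 1).
2. **Subquadratic recovery from logarithmically many time points.** For a broad class of autoregressions, the perfect test, both margins and the quadratic cost are removed together (Theorem 2).
3. **Almost linear recovery under heavy tails.** Power-law noise reduces the exponent of $N$ to $1+\varepsilon$ (Theorem 3).

## 2 TEMPORAL CAUSAL DISCOVERY BELOW QUADRATIC COST

The observations are $X^j_t$ for $j\le N$ and $t\le T$, with $N\ge2$. A *node* $v=(i,\tau)$ stands for $X_v=X^i_{t-\tau}$, and $\tau$ is its lag. Series $j$ has a parent set $\mathcal P_j$ of nodes with lags in $\{1,\dots,L\}$. The goal is

$$E^\star=\{(i,j,\tau):(i,\tau)\in\mathcal P_j\}.$$

**Cost model.** Real arithmetic, comparisons, random draws and evaluations of known functions have unit cost. The matrix multiplication exponent is $\omega$. The bound $\omega<2.3714$ (Alman et al., 2025) gives $2\omega/3<1.581$. The recent preprint bound $\omega\le9/4$ (OpenAI, 2026) would give $3/2$. No proof below depends on it.

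## 3 INNOVATION SCREENING: LIST, CLOSE, REFIT

### 3.1 The three stages

Stage 1 assigns to each target or node a short list of nodes whose innovations it responds to. With light tails, innovations are estimated by forecast residuals. The forecasts only need to predict well and may use the wrong variables. With heavy tails, large shocks identify their source directly. Stage 2 follows the lists for $k$ steps, where $k$ bounds the in-degree. Stage 3 fits each target on the resulting bounded set.

**Algorithm 1** Innovation screening (details in Section A)

```
Build List(·) for targets and, as needed, for nodes       ▷ Stage 1
C_j^0 ← List(target j), for every j                       ▷ Stage 2
for h = 0, …, k−1 do
    C_j^{h+1} ← C_j^h ∪ ⋃ { List(v) : v ∈ C_j^h }
Fit each target j on C_j^k                                ▷ Stage 3
return the edges whose fitted strength exceeds β/2
```

### 3.2 Scaling analysis

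A forecast can be improved using *any* variable correlated with its residual. It is therefore enough to return one partner per query. This can be done in subquadratic time even when most pairs are correlated.

**Lemma 1** (One partner per query; proof in Section A.3). *For every $\varepsilon>0$ there are $p\ge1$ and a randomized procedure* Search *with the following property. Its input is a threshold $\theta\in(0,1/2]$ and vectors $y_1,\dots,y_N,x_1,\dots,x_N\in\mathbb R^n$ of norm at most $1/\theta$. For each $i$ it returns either nothing or an index $j$ with $|\langle y_i,x_j\rangle|\ge\theta^p$. With probability at least $1-\delta$, it returns an index for every $i$ with $\max_j|\langle y_i,x_j\rangle|\ge\theta$. It uses $\theta^{-O_\varepsilon(1)}N^{2\omega/3+\varepsilon}\,n\log(2/\delta)$ operations.*

## 4 WHEN IS INNOVATION SCREENING RELIABLE?

The starting point is the model of Anonymous (2027). Section B contains the proofs.

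**Assumption 1** (Structural model). The process is stationary, and $X^j_t=f_j(X_{\mathcal P_j},\xi^j_t)$ for arbitrary functions $f_j$. The noises are mutually independent and identically distributed over time. All series are observed. The law is Markov and faithful to the time-series graph.

### 4.1 Failure mode analysis

Hubs defeat marginal screening even at in-degree two. Let $H^1,H^2$ and all noises be independent standard Gaussian white noise. Define $m$ proxies and $m$ targets by

$$U^i_t=H^1_{t-1}+H^2_{t-1}+\text{noise},\qquad Y^j_t=H^1_{t-2}+H^2_{t-2}+\text{noise}.\tag{1}$$

A target has correlation $1/\sqrt3$ with each parent and $2/3$ with every $U^i_{t-1}$. Any threshold that retains the parents thus retains $m^2$ non-edges, and the rank margin fails. Restricted eigenvalue conditions also fail, because $H^1_{t-2}+H^2_{t-2}-m^{-1}\sum_iU^i_{t-1}$ has variance $1/m$. Yet the only past innovations correlated with a target are those of its two parents.

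### 4.2 Correctness without screening recall

Let $S_j$ be any set of screened nodes for target $j$, with lags in $\{1,\dots,L\}$. Write $I$ for mutual information and $\mathrm{pa}(v)$ for the parents of $v$. Define

$$\Delta_j=I(X^j_t;X_{\mathcal P_j}\mid X_{S_j}),\qquad
\lambda_j=\min_{v\in\mathcal P_j}I(X^j_t;X_v\mid X_{\mathcal P_j\setminus v},X_{\mathrm{pa}(v)}),$$

with $\min\emptyset=\infty$. Here $\Delta_j$ is the predictive information lost by screening. The quantity $\lambda_j$ is the smallest momentary information transfer into $j$ (Runge et al., 2012), and faithfulness makes it positive.

Draw arrows from $S_j$ to $X^j_t$ for all $j$ and $t$. Let $\bar S_j$ consist of the nodes of lag $1,\dots,L$ with a directed path to $X^j_t$ along these arrows.

**Theorem 1** (Approximate separation suffices; proof in Section B.1). *Under Assumption 1, suppose $\Delta_j<\lambda_j$ for all $j$. Then $\mathcal P_j\subseteq\bar S_j$, and one perfect CI test of each $v\in\bar S_j$ given $\bar S_j\setminus v$ returns $E^\star$. If all $|S_j|\le s$, this takes at most $N(s+\dots+s^L)$ tests. The statement is false with $\Delta_j\le\lambda_j$.*

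Screening recall implies $\Delta_j=0$, so it is a special case. The new condition is strictly weaker. In (1), a screened set consisting of one proxy contains no parent of $Y^j$, yet $\Delta_j=\frac12\log\frac53<\frac12\log2=\lambda_j$.

### 4.3 Subquadratic recovery from one trajectory

The next result uses finite data and does not use Assumption 1. Fix $k\ge1$, $K\ge2$ and $\beta\in(0,1]$, all known to the algorithm. Let $\mathcal F_t$ be the history up to time $t$.

**Assumption 2** (Sparse additive-index model). There is a known feature map $\phi:\mathbb R\to\mathbb R^q$ with $q\le K$, and there are known links $G_j:\mathbb R\to\mathbb R^q$, such that for $t>L$

$$\mathbb E[\phi(X^j_t)\mid\mathcal F_{t-1}]=G_j(z^j_t),\qquad z^j_t=a_{j*}+\sum_{v\in\mathcal P_j}a_{jv}^\top\phi(X_v).$$

- (a) *Sparsity and strength:* $|\mathcal P_j|\le k$, and $\|a_{jv}\|_1\ge\beta$ for $v\in\mathcal P_j$.
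- (b) *Links:* each coordinate of $G_j$ is $K$-Lipschitz. The first coordinate $g_j$ has $g_j(0)=0$ and difference quotients in $[1/K,1]$.
- (c) *Innovations:* given $\mathcal F_{t-1}$, the variables $X^1_t,\dots,X^N_t$ are independent. The innovation $\xi^j_t=\phi(X^j_t)-G_j(z^j_t)$ has conditional covariance $\succeq I_q$. Its coordinates satisfy $\mathbb E[e^{s\xi^j_{t,l}}\mid\mathcal F_{t-1}]\le e^{s^2K^2/2}$ for all real $s$.

Taking $\phi$ and $G_j$ to be the identity gives linear vector autoregressions (VARs) with sub-Gaussian noise. After rescaling, the model also covers logistic binary series with bounded logits, with the link extended linearly outside that range. It likewise covers sums of linear and bounded-degree trigonometric functions of the parents with standard Gaussian noise.

Let $\mathcal B$ be the event that $T^{-1}\sum_{t\le T}\phi_l(X^i_t)^2\le K$ for all $i,l$. This *bounded energy* event can be checked from the data.

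**Theorem 2** (Subquadratic exact recovery; proof in Section B.2). *For every $\varepsilon>0$ there is $c=c(\varepsilon)$ such that the following holds. Under Assumption 2, let $\delta\in(0,1/2)$ and*

$$T\ge4L+(K^k/\beta)^{c}\log(NL/\delta).$$

*Then Algorithm 1, as specified in Section A.1, satisfies $P(\mathcal B\text{ and }\hat E\ne E^\star)\le\delta$. Its number of operations is at most*

$$(K^k/\beta)^{ck^2}\,N^{2\omega/3+\varepsilon}\,LT\log^2(NL/\delta).$$

The exponent of $N$ does not depend on $k$, $K$, $\beta$ or $L$. All stages reuse the same data, and the error bound concerns the whole graph, so it accounts for selection.

**Corollary 1** (Gaussian VARs; proof in Section B.3). *Fix $k$, $\beta$ and $V$. Consider a centered stable Gaussian VAR in stationarity that satisfies Assumption 2(a). Let its noises be independent with variances at least 1, and let its series have variances at most $V$. Then $E^\star$ is recovered with probability at least $1-2\delta$ from $T=4L+\mathrm{polylog}(NL/\delta)$ time points, in $N^{2\omega/3+\varepsilon}LT\,\mathrm{polylog}(NL/\delta)$ operations. If each series' absolute autocorrelations have a sum bounded by a constant, then $T=4L+O(\log(NL/\delta))$ suffices.*

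This includes system (1) and systems with exactly cancelling paths.

The exponent matches the one obtained by Karppa et al. (2018) for finding a *single* correlated pair. In that task, the light bulb problem, $N$ uniform sign vectors are independent except for one pair whose coordinates have correlation $\rho$.

**Proposition 1** (Light bulb barrier; proof in Section B.3). *If Theorem 2 holds with an exponent $a$ in place of $2\omega/3+\varepsilon$, then for each fixed $\rho\in(0,1/2]$ the light bulb problem in dimension $O(\log N)$ is solvable with constant probability in $N^a\,\mathrm{polylog}\,N$ operations.*

### 4.4 When heavy tails help

Heavy tails make estimation harder but search easier. A few times at which a series receives very large shocks form a signature. Its strongly affected descendants share that signature, so they can be found by sorting.

**Assumption 3** (Power-law VAR). The process satisfies $X^j_t=\sum_{v\in\mathcal P_j}a_{jv}X_v+\xi^j_t$, with $|\mathcal P_j|\le k$, $|a_{jv}|\ge\beta$ and $\sum_v|a_{jv}|\le K$. It has a representation

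$$X^j_t=\sum_{h\ge0}\sum_i\Psi_h(j,i)\,\xi^i_{t-h},\qquad\sum_{h\ge0}\sum_ie^{h/(KL)}|\Psi_h(j,i)|\le K.$$

The noises are centered, mutually independent and identically distributed over time. For one known $\alpha>2$, they satisfy $K^{-1}x^{-\alpha}\le P(|\xi^j_t|>x)\le Kx^{-\alpha}$ for all $x\ge1$.

The condition on $\Psi$ holds for a suitable $K$ whenever $\max_j\sum_v|a_{jv}|$ is bounded away from 1 from below. It also holds for the coefficients of (1). It does not restrict out-degrees or cancellations. Student-$t$ noise with $\alpha$ degrees of freedom meets the tail condition.

**Theorem 3** (Almost linear exact recovery; proof in Section B.4). *Under Assumption 3, for every $\varepsilon>0$ there is $C=C(k,K,\beta,\alpha,\varepsilon)$ with the following property. If $T\ge CL(NL)^\varepsilon$, then Algorithm 1, as specified in Section A.2, returns $E^\star$ with probability at least $1-1/(NL)$. It is deterministic, uses no fast matrix multiplication, and takes at most $C(NL)^{1+\varepsilon}$ operations.*

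The output can have $N$ edges, so the exponent of $N$ is optimal up to $\varepsilon$.

## 5 RELATED WORK

**Temporal causal discovery.** PCMCI (Runge et al., 2019), CEDAR (Fesanghary, 2026) and VL-PCMCI all examine every lagged pair. Penalized estimators have finite-sample guarantees for linear (Basu & Michailidis, 2015), generalized linear (Hall et al., 2016; Pandit et al., 2019) and additive autoregressions (Zhou & Raskutti, 2018). Those analyses rely on spectral, mixing or restricted convexity properties and give no subquadratic algorithm. For Gaussian DAGs with bounded variances, Daskalakis et al. (2025) give a polynomial-time method whose sample bound grows with the weighted out-degree.

**Subquadratic search.** Peixoto (2024) reconstructs networks in subquadratic time, subject to a conjecture about nearest-neighbor descent. Amplification and signed aggregation of correlations are due to Valiant (2015). The product-form compression and the exponent $2\omega/3$ are due to Karppa et al. (2018). Lemma 1 uses these ideas, the random features of Kar & Karnick (2012), and index decoding in the manner of Pagh (2013). Pensia (2024) combined random sampling with fast detection to handle many correlated pairs. Here, hub removal and three nested thresholds preserve the exponent $2\omega/3$ with no bound on the number of correlated pairs.

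**Innovations and extremes.** Estimating innovations by a preliminary autoregression is classical (Hannan & Rissanen, 1982). The forecasting step is a form of boosting (Bühlmann, 2006) with a monotone link, as in Kakade et al. (2011). Gnecco et al. (2021) and Bodik et al. (2024) infer causal relations from pairwise behavior in the tails. Hashing rare co-occurrences is standard in data mining (Cohen et al., 2001). Theorem 3 combines these two ideas with a rule that credits only the earliest node of each bucket, which avoids quadratic work at hubs.

## 6 DISCUSSION AND LIMITATIONS

Neither full screening recall nor quadratic work is necessary for exact temporal causal discovery. Time order makes the response to innovations triangular, and this lets short, incomplete lists be closed into a superset of the parents.

**Limitations and open directions.** Only Theorem 1 covers arbitrary mechanisms. It uses a perfect test, and its conditioning sets can grow exponentially in $L$. Unrestricted mechanisms without faithfulness include noisy parities of $k$ bits, for which known algorithms take $N^{\Omega(k)}$ time. Theorem 2 needs known features and links, and it gives nothing for unit-root series, whose energy grows with $T$. Theorem 3 needs a common tail index and a longer trajectory. The constants are very large and no experiments were run, so no practical speedup is claimed. Proposition 1 is a reduction and not an unconditional lower bound. Hidden series and contemporaneous effects are not treated.

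## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently checked.

## REFERENCES

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

Anonymous. Scaling temporal causal discovery to millions of variables. Under review at ICLR, 2027.

S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 2015.

J. Bodik, M. Paluš, and Z. Pawlas. Causality in extremes of time series. *Extremes*, 2024.

P. Bühlmann. Boosting for high-dimensional linear models. *Annals of Statistics*, 2006.

E. Cohen et al. Finding interesting associations without support pruning. *IEEE TKDE*, 2001.

C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

M. Fesanghary. CEDAR: Causal edge discovery for autoregressive processes. arXiv:2607.20696, 2026.

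N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke. Causal discovery in heavy-tailed models. *Annals of Statistics*, 2021.

E. Hall, G. Raskutti, and R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693, 2016.

E. Hannan and J. Rissanen. Recursive estimation of mixed autoregressive-moving average order. *Biometrika*, 1982.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.

P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

M. Karppa, P. Kaski, and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Transactions on Algorithms*, 2018.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

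R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 2013.

P. Pandit, M. Sahraee-Ardakan, A. Amini, S. Rangan, and A. Fletcher. High-dimensional Bernoulli autoregressive process with long-range dependence. arXiv:1903.09631, 2019.

T. Peixoto. Scalable network reconstruction in subquadratic time. arXiv:2401.01404, 2024.

A. Pensia. A sub-quadratic time algorithm for robust sparse mean estimation. arXiv:2403.04726, 2024.

J. Runge, J. Heitzig, N. Marwan, and J. Kurths. Quantifying causal coupling strength: A lag-specific measure for multivariate time series related to transfer entropy. *Physical Review E*, 2012.

J. Runge, P. Nowack, M. Kretschmer, S. Flaxman, and D. Sejdinovic. Detecting and quantifying causal associations in large nonlinear time series datasets. *Science Advances*, 2019.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

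H. Zhou and G. Raskutti. Non-parametric sparse additive auto-regressive network models. arXiv:1801.07644, 2018.

# APPENDIX

## A ALGORITHM DETAILS

### A.1 Light tails

**Notation.** Put $n=T-2L\ge T/2$ and

$$\langle x,y\rangle=\frac1n\sum_{t=2L+1}^Tx(t)y(t),\qquad\langle x,y\rangle_+=\frac1n\sum_{t=L+1}^Tx(t)y(t),$$

with norms $\|\cdot\|\le\|\cdot\|_+$. A node $(i,\tau)$ with $1\le\tau\le L$ has $q$ *columns* $u=(i,\tau,l)$. Set $x_u(t)=\phi_l(X^i_{t-\tau})$ and $e_u(t)=\xi^i_{t-\tau,l}$. The intercept is an extra node $*$ of infinite lag, with one column and $x_*=e_*=1$. Write $\mathbf Xw=\sum_uw_ux_u$, so that $z^j=\mathbf Xa_j$. Let $Y^j(t)=\phi_1(X^j_t)$.

With $p$ from Lemma 1, set

$$\Lambda=(5K^3)^{2k+1},\quad\theta=\frac{\beta}{\Lambda^4},\quad\eta=\frac{\theta^p}{\Lambda},\quad\gamma=\frac{\eta^2}{\Lambda^3},\quad\nu=\frac{\gamma^{2p}}{\Lambda},\quad D=\lceil\Lambda^2\theta^{-2p}\rceil.$$

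Note that $\Lambda\ge125K^9$. Queries are sent to Search in batches of $N$, and the columns are split into $O(qL)$ batches of $N$.

**Forecasts.** Every target starts at $z=0$ and repeats the following step, with residual $r=Y^j-g_j(z)$.

1. Let $y=-z/(6K^2)$. If $\langle r,y\rangle_+\ge\gamma^p$, go to 3.
2. Query $r$ against the columns $x_u$ at threshold $\gamma$, using $\langle\cdot,\cdot\rangle_+$. If nothing is returned, stop with $\hat z^j=z$. Otherwise let $y=\pm x_u$ for the returned column, signed so that $\langle r,y\rangle_+\ge\gamma^p$.
3. Replace $z$ by $z+\gamma^py/(2K^2)$.

Define $\hat e_u$ like $e_u$, with $\hat z^i$ in place of $z^i$.

**Lists.** For a query $y$, run a number of trials fixed in Section B.2. Each trial keeps every $\hat e_u$, $u\ne*$, independently with probability $1/D$, zeroes the rest, and calls Search at threshold $\theta$ using $\langle\cdot,\cdot\rangle$. Then $\mathrm{List}(y)$ consists of the nodes of all returned columns. The list of target $j$ is $\mathrm{List}(\hat z^j)$. The list of a node is the union of $\mathrm{List}(x_u)$ over its columns.

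**Refit.** Choose $\hat a_j$ to minimize $\|\hat z^j-\mathbf Xw\|$ over $w$ supported on $*$ and at most $k$ nodes of $C^k_j$. The fitted strength of $v\neq *$ is $\|\hat a_{jv}\|_1$. The algorithm aborts if it exceeds the operation bound of Theorem 2.

### A.2 Heavy tails

Here nodes have lags $0,\dots,L$, so there are $M=N(L+1)$ of them, and target $j$ is node $(j,0)$. Put $\theta=\beta/(2K)$. The parameters $H,n,J,r,B,\pi$ are fixed in Section B.4, and $b=n^{1/\alpha}$.

Snapshot $s$ consists of the values $x_{(i,\tau)}(s)=X^i_{sH-\tau}$. Divide $nJ$ snapshots into $J$ trials of $n$ each. In each trial:

1. For each node $v$, form $A_v=\{s:|x_v(s)|>\theta b/2\}$.
2. If $|A_v|\le B$, place $v$ in the bucket indexed by $F$, for every $r$-element set $F\subseteq A_v$.
3. In each nonempty bucket, choose one node of largest lag. Every member of the bucket votes for that node.

$\mathrm{List}(v)$ consists of the nodes for which $v$ votes in at least $\pi J/2$ trials. For the refit, remove lag-zero nodes from $C_j^k$. Regress the target on the remaining nodes by least squares over all snapshots, after clipping all values at a large constant.

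### A.3 Proof of Lemma 1

Multiply all vectors by $\theta$, so that they lie in the unit ball. Pad with zeros so that $N=m^3$ with $m\ge2$. For a constant $c$ chosen below, put $\theta_3=\theta^3$, $\theta_{h-1}=\theta_h^{c+1}$ and $p=3(c+1)^3$.

Call $(i,j)$ an *$h$-pair* if $|\langle y_i,x_j\rangle|\ge\theta_h$. Row $i$ is *open* until a 0-pair in it is found by exact computation. That pair is its answer, so all answers are valid. Let $\ell=\lceil C\log N\rceil$ for a large absolute $C$.

**Removing hubs.** For each column $j$ in turn, sample $m\ell$ rows uniformly with replacement. If at least $\ell/2$ samples are open rows forming a 0-pair with $j$, compute the whole column and close all such rows.

By Chernoff bounds, the following holds except with probability $2Ne^{-\ell/8}$. Every column with at least $m^2$ open partners at its turn is computed, and none with at most $m^2/8$ is. Hence at most $8m$ columns are computed, a cap the procedure enforces. Afterwards each column forms fewer than $m^2$ 0-pairs with open rows. The cost is $O(m^4\ell n)$.

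**Decoding an isolated pair.** Fix $h\in\{1,2,3\}$ and put $\rho=\theta_h$. Suppose rows and columns are each arranged in $10m^2$ groups of size at most $m$. Call an $h$-pair *isolated* if it is the only $(h-1)$-pair between its two groups.

Let $b=\lceil\log_2m\rceil$ and $A=100mb$. Let $r$ be the least integer with $\rho^{-2rc}\ge A$, and let $R=\lceil A\rho^{-4r}\rceil$. With independent uniform sign vectors $\sigma_{ad}$, define

$$\psi(x)=R^{-1/2}\Big(\prod_{d\le r}\langle\sigma_{ad},x\rangle\Big)_{a\le R}.$$

Then $\kappa_{ij}=\langle\psi(y_i),\psi(x_j)\rangle$ has mean $\langle y_i,x_j\rangle^r$. Since $\mathbb E\langle\sigma,x\rangle^4\le3\le\rho^{-2}$, its variance is at most $3^r/R\le\rho^{2r}/A$.

Let $\psi'$ be an independent copy of $\psi$, with inner products $\kappa'_{ij}$. Let $s_i,s'_j$ be independent uniform signs. For a row set $P$ and a column set $Q$,

$$Z(P,Q):=\sum_{i\in P,\,j\in Q}s_is_j'\kappa_{ij}\kappa'_{ij}
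=\Big\langle\sum_{i\in P}s_i\psi(y_i)\psi'(y_i)^\top,\ \sum_{j\in Q}s'_j\psi(x_j)\psi'(x_j)^\top\Big\rangle.\tag{2}$$

Label the members of each group by $b$-bit strings. For each pair of groups and each bit, split the row group by that bit and select the half with the larger $|Z|$. Do the same for the column group. These $4b$ sums name at most one pair, which is checked exactly.

For an isolated pair, Chebyshev's inequality gives $|\kappa\kappa'|\ge\rho^{2r}/4$ except with probability $8/A$. Every other pair between the two groups has $\mathbb E\kappa^2\le\rho^{2r(c+1)}+\rho^{2r}/A\le2\rho^{2r}/A$. The products $s_is_j'$ are orthonormal. So the other pairs contribute to any one sum a term with second moment at most $4m^2\rho^{4r}/A^2$.

All $4b$ such terms are smaller than $\rho^{2r}/8$ in absolute value, except with probability $1024bm^2/A^2<0.11$. When both events hold, every bit is decoded correctly. An isolated pair is therefore found with probability at least $1/2$.

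**Cost of decoding.** Fix $\omega'>\omega$. The sketches cost $O(NRrn)$. Each group matrix in (2) is an $R\times m$ by $m\times R$ product, costing $O(R^{\omega'})$ because $m\le R$. For each of the $4b$ sums, all pairs of groups are handled by one $10m^2\times R^2$ by $R^2\times10m^2$ product, costing $O(R^{2\omega'})$. The exact checks cost $O(m^4n)$.

The total is $O(brnR^{2\omega'})$. Minimality of $r$ gives $R\le2\rho^{-4}A^{1+2/c}$. For $c$ large and $\omega'$ close to $\omega$, the cost of $O(\ell)$ decodings is $\theta^{-O_\varepsilon(1)}N^{2\omega/3+\varepsilon}n$.

**Three levels.** Level $h=1,2,3$ starts with at most $m^{4-h}$ $(h-1)$-pairs in every open row, which is trivial for $h=1$. It will end with fewer than $m^{3-h}$ $h$-pairs in every open row.

The level runs $\ell$ independent trials on the rows that are open at its start. A trial keeps each column with probability $m^{h-3}$. It assigns the rows and the kept columns independently and uniformly to their groups, discards groups larger than $m$, and decodes.

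Consider a row $i$ with at least $m^{3-h}$ $h$-pairs. One of their columns is kept with probability at least $1-1/e$. Condition on $j$ being the first such column, which does not increase the chance that any other column is kept. Count the other $(h-1)$-pairs between the groups of $i$ and $j$ that lie in row $i$, in column $j$, or in neither. Their expected number is at most

$$\frac{m}{10m^2}+\frac{m^2}{10m^2}+\frac{m^3\cdot m}{100m^4}\le0.16.$$

By Markov's inequality, each of the two groups is discarded with probability at most $1/10$. Thus $(i,j)$ is present and isolated with probability at least $1/2$, and the trial closes row $i$ with probability at least $1/7$. The level achieves its goal except with probability $Ne^{-\ell/7}$.

After level 3, no open row contains a 3-pair. The whole run succeeds with probability at least $1/2$. Merging $\lceil\log_2(1/\delta)\rceil$ independent runs proves the lemma. □

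## B PROOFS FOR SECTION 4

### B.1 Oracle result

*Proof of Theorem 1.* Write $Y=X^j_t$ and $S=S_j$. Let $\mathcal A$ consist of $S$ and all its ancestors in the true graph. The first claim is that $\mathcal P_j\subseteq\mathcal A$.

Otherwise, choose $v\in\mathcal P_j\setminus\mathcal A$ of smallest lag. No node of $\mathcal A$ descends from $v$. No other node of $\mathcal P_j\setminus\mathcal A$ does either, since none is later than $v$. Put $Z=(X_{\mathcal P_j\setminus v},X_{\mathrm{pa}(v)})$. The Markov property at $v$ gives $X_v\perp X_S\mid Z$. By the chain rule,

$$\lambda_j\le I(Y;X_v\mid Z)\le I(Y,X_S;X_v\mid Z)=I(Y;X_v\mid Z,X_S)\le I(Y;X_v,Z\mid X_S)=\Delta_j.$$

The last equality is the Markov property at $Y$. This contradicts the hypothesis and proves the claim.

Next, induction on the lag shows that the ends of every true edge are joined by a directed path of screened arrows. Let $v\to Y$ have lag $\tau$. By the claim, either $v\in S$, or a true directed path leads from $v$ to some $u\in S$. Every edge of that path has lag less than $\tau$, so it can be replaced by screened arrows. Appending $u\to Y$ completes the induction.

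Thus $\mathcal P_j\subseteq\bar S_j$. Each non-parent is tested given a past set containing $\mathcal P_j$ and is rejected. Each parent is accepted by faithfulness. The relevant paths have at most $L$ arrows, which gives the count.

For sharpness, take two Gaussian series with one edge and leave all screened sets empty. Then $\Delta_j=\lambda_j$ at the child, and the edge is lost. □

### B.2 Finite-sample recovery

The notation is that of Section A.1. Write $\xi^j_l$ for the sequence $(\xi^j_{t,l})_t$.

**Lemma 2** (Empirical orthogonality). *There are absolute constants $C,c_0>0$ such that the following hold on $\mathcal B$, outside an event of probability $C(NLK)^2e^{-c_0n\nu^2/K^4}$.*

- (a) *$\|x_u\|_+,\|Y^j\|_+\le K$ and $\|\xi^j_l\|_+,\|e_u\|\le2K$.*
- (b) *$|\langle x_u,\xi^j_1\rangle_+|\le\nu$.*
- (c) *If $u,u'$ belong to distinct nodes and $\mathrm{lag}(u)\ge\mathrm{lag}(u')$, then $|\langle x_u,e_{u'}\rangle|\le\nu$ and $|\langle e_u,e_{u'}\rangle|\le\nu$.*
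- (d) *If $w$ is supported on one node, then $\sum_{u,u'}w_uw_{u'}\langle x_u,e_{u'}\rangle\ge\|w\|_2^2/2$.*

*Proof.* A conditionally centered product $\xi^j_{t,l}\xi^j_{t,l'}$ is sub-exponential. Its conditional moment generating function is at most $e^{O(K^4s^2)}$ when $|s|K^2$ is below an absolute constant. Iterate this bound over any of the windows in use, each of length at most $3n/2$. The sum of products is then within $n\nu$ of the sum of conditional covariances, except with probability $2e^{-c_0n\nu^2/K^4}$. Conditional variances are at most $K^2$, so this and $\mathcal B$ give (a).

Fix $j$, and enlarge $\mathcal F_{t-1}$ by $(X^i_t)_{i\ne j}$. This is still a filtration, and by conditional independence it does not change the conditional law of $\xi^j_t$. For $h_t$ predictable in this filtration, $\exp(s\sum_th_t\xi^j_{t,l}-s^2K^2\sum_th_t^2/2)$ is a supermartingale. Hence

$$P\Big(\Big|\sum_th_t\xi^j_{t,l}\Big|>n\nu,\ \sum_th_t^2\le9K^2n\Big)\le2e^{-n\nu^2/(18K^4)}.$$

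After a time shift, the first factors in (b) and (c) are predictable for the second factors. So is $x_u-e_u$ for $e_{u'}$ when $u,u'$ share a node. By (a), all these factors have norm at most $3K$. A union bound gives (b), (c), and $|\langle x_u-e_u,e_{u'}\rangle|\le\nu$ within each node.

The matrix in (d) is therefore entrywise within $2\nu$ of an average of matrices $\succeq I_q$. Since $2q\nu\le1/2$, (d) follows. For the node $*$ it is immediate. □

For the rest of this subsection, fix data satisfying (a)–(d). Suppose also that every call to Search succeeds.

**Lemma 3** (Triangularity). *If $w$ is supported on a set $U$ of at most $2k+1$ nodes, then*

$$\|w\|_1\le\Lambda\max_{u\text{ a column of }U}|\langle\mathbf Xw,e_u\rangle|\le2K\Lambda\|\mathbf Xw\|.$$

*Moreover, $\|z^j\|_+\le3K^2$ and $\|a_j\|_1\le\Lambda^2$.*

*Proof.* Order $U$ as $v_1,v_2,\dots$ by nondecreasing lag. Let $s_h=\sum_{i\le h}\|w_{v_i}\|_1$, and let $\mu$ be the displayed maximum plus $\nu\|w\|_1$. By (a) and (c), each column $u'$ of $v_h$ satisfies

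$$\Big|\sum_{u\in v_h}w_u\langle x_u,e_{u'}\rangle\Big|\le\mu+2K^2s_{h-1}.$$

Multiply by $|w_{u'}|$ and sum over $u'$. Using (d) and $q\le K$ gives $\|w_{v_h}\|_1\le2K(\mu+2K^2s_{h-1})$. Thus $s_h\le(1+4K^3)s_{h-1}+2K\mu$, and so $\|w\|_1\le\Lambda\mu/8$. Since $\Lambda\nu\le1$, the first inequality follows. The second is Cauchy–Schwarz.

Finally, $\|z^j\|_+\le K\|g_j(z^j)\|_+=K\|Y^j-\xi^j_1\|_+\le3K^2$. Hence $\|a_j\|_1\le6K^3\Lambda\le\Lambda^2$. □

**Lemma 4** (Forecasts). *Each forecast stops after at most $36K^6\gamma^{-2p}$ updates, and $\|\hat z^j-z^j\|_+\le\eta$. Consequently $\|\hat e_u-e_u\|\le K\eta$.*

*Proof.* Write $g=g_j$, $\xi=\xi^j_1$ and $\gamma_0=\gamma^p$. Define

$$\Phi(z)=\frac1n\sum_{t=L+1}^T\int_{z^j_t}^{z(t)}\big(g(s)-g(z^j_t)\big)\,ds.$$

This lies between $\|z-z^j\|_+^2/(2K)$ and $\|z-z^j\|_+^2/2$. In particular, $\Phi(0)\le9K^4/2$.

The claim is that every update lowers $\Phi$ by at least $\gamma_0^2/(8K^2)$. Assume this for all earlier updates. Their number is then at most $36K^6/\gamma_0^2$. Each either shrinks the coefficient vector or changes one coefficient by $\gamma_0/(2K^2)$. Hence $z=\mathbf Xw$ with $\|w\|_1\le18K^4/\gamma_0$. Also, $\Phi(z)\le\Phi(0)$ gives $\|z\|_+\le6K^3$.

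Every possible direction $y$ therefore has $\|y\|_+\le K$. By (b), it also has $|\langle\xi,y\rangle_+|\le3K^2\nu/\gamma_0\le\gamma_0/2$. The residual $r=g(z^j)-g(z)+\xi$ has norm at most $\Lambda\le1/\gamma$, so it is a valid query.

The chosen direction satisfies $\langle g(z^j)-g(z),y\rangle_+\ge\gamma_0/2$. As $g$ is 1-Lipschitz, the step $h=\gamma_0/(2K^2)$ lowers $\Phi$ by at least $h\gamma_0/2-h^2K^2/2=\gamma_0^2/(8K^2)$. This proves the claim and the bound on the number of updates.

At termination, $|\langle r,x_u\rangle_+|<\gamma$ for all $u$, and $\langle r,-z\rangle_+<6K^2\gamma_0$. Therefore

$$\frac{\|z-z^j\|_+^2}{K}\le\langle r-\xi,\ \mathbf Xa_j-z\rangle_+\le(\gamma+\nu)\Lambda^2+9K^2\gamma_0\le3\gamma\Lambda^2\le\frac{\eta^2}{K}.$$

The bound on $\hat e_u$ follows because the links are $K$-Lipschitz. □

**Lemma 5** (Short lists). *Let $\|y\|\le4K^2$. Then $|\mathrm{List}(y)|\le D$. After $\lceil3D\log(D/\delta')\rceil$ trials, with probability at least $1-\delta'$, every column $u\ne*$ of a node outside $\mathrm{List}(y)$ has $|\langle y,e_u\rangle|\le2\theta$.*

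*Proof.* By Lemma 4, $|\langle y,\hat e_u-e_u\rangle|\le4K^3\eta\le\theta^p/2$. Call $u$ *eligible* if $|\langle y,\hat e_u\rangle|\ge\theta^p$. Search returns only eligible columns.

Take $d$ eligible columns from distinct nodes. With suitable signs, (a) and (c) give

$$d\theta^p/2\le\Big\langle y,\sum\pm e_u\Big\rangle\le4K^2\sqrt{4K^2d+\nu d^2}.$$

Since $\nu\le\theta^{2p}/(128K^4)$, this forces $d\le512K^6\theta^{-2p}$. Each node has at most $K$ columns, so at most $D$ columns are eligible.

A column with $|\langle y,e_u\rangle|>2\theta$ has $|\langle y,\hat e_u\rangle|\ge\theta$. It is returned whenever it is the only eligible column kept, which has probability at least $1/(eD)$ per trial. A union bound finishes the proof. □

*Proof of Theorem 2.* All list queries have norm at most $4K^2$. Suppose the conclusion of Lemma 5 holds for each of them, and fix $j$.

*The closure contains the parents.* If $\mathcal P_j\cap C_j^h$ grows at each of the $k$ steps, then $\mathcal P_j\subseteq C_j^k$. Otherwise, choose $h<k$ with $\mathcal P_j\cap C_j^{h+1}=\mathcal P_j\cap C_j^h$. Let $U=\mathcal P_j\setminus C_j^h$, and let $a_U$ be the restriction of $a_j$ to $U$.

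No node of $U$ is in the target's list, or in the list of any node of $C_j^h$. Let $u'$ be a column of $U$. By Lemma 5, and by (c) for the intercept,

$$|\langle\mathbf Xa_U,e_{u'}\rangle|\le|\langle z^j-\hat z^j,e_{u'}\rangle|+|\langle\hat z^j,e_{u'}\rangle|+|\langle\mathbf X(a_j-a_U),e_{u'}\rangle|\le2K\eta+2\theta+2\theta\Lambda^2\le3\theta\Lambda^2.$$

If $U$ were nonempty, Lemma 3 would give $\beta\le\|a_U\|_1\le3\theta\Lambda^3<\beta$. Thus $\mathcal P_j\subseteq C_j^k$ in both cases.

*The refit is exact.* The true vector $a_j$ is feasible, so $\|\mathbf X(\hat a_j-a_j)\|\le2\eta$. The difference involves at most $2k+1$ nodes. Lemma 3 gives $\|\hat a_j-a_j\|_1\le4K\Lambda\eta<\beta/2$. Thresholding therefore returns exactly $\mathcal P_j$.

*Probability and cost.* Put $\Gamma=K^k/\beta$. Each of $D,1/\theta,1/\gamma,1/\nu$ is at most $\Gamma^{O_\varepsilon(1)}$. For large $c$, the exceptional event of Lemma 2 has probability at most $\delta/2$.

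Each candidate set has at most $(2D)^{k+1}$ nodes. Forecasting and listing together make $\Gamma^{O_\varepsilon(k)}L\log(NL/\delta)$ calls to Search. Allow each call and each list a failure probability $\delta'$ with $\log(1/\delta')=O_\varepsilon(k\log\Gamma+\log(NL/\delta))$. Their total failure probability is then at most $\delta/2$. Each call uses fresh randomness, so adaptive queries are covered.

Lemma 1 bounds the cost of these calls. The refits cost $\Gamma^{O_\varepsilon(k^2)}NT$. Summing gives the stated bound. □

### B.3 Gaussian systems and the light bulb problem

*Proof of Corollary 1.* Assumption 2 holds with identity features and links for every $K\ge\max(2,\sqrt V)$. It remains to bound $P(\mathcal B^c)$.

Let $Q_i=T^{-1}\sum_t(X^i_t)^2$. Jensen's inequality gives $\mathbb Ee^{Q_i/(4V)}\le\sqrt2$. Hence $K=4V\log(2N/\delta)$ gives $P(\mathcal B^c)\le\delta$, and Theorem 2 yields the first claim.

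Now suppose the absolute autocorrelations sum to at most $\kappa$. The covariance matrix $\Sigma$ of $(X^i_t)_{t\le T}$ then has operator norm at most $V\kappa$. By Laurent & Massart (2000, Lemma 1), with probability at least $1-e^{-x}$,

$$TQ_i\le\operatorname{tr}\Sigma+2\|\Sigma\|_F\sqrt x+2\|\Sigma\|_{\rm op}x\le2TV+3V\kappa x.$$

So $K=5V$ suffices once $T\ge\kappa\log(N/\delta)$. □

*Proof of Proposition 1.* Read each vector, multiplied by 2, as a time series. Independently with probability $1/2$, delay each series by one step and give it a fresh first entry. With probability $1/2$, exactly one member of the planted pair is delayed.

In that case the process has a single edge, of lag 1 and coefficient $\rho$. Its conditional variances are at least $4(1-\rho^2)\ge1$. It satisfies Assumption 2 and $\mathcal B$ with $k=L=1$, $K=4$ and $\beta=\rho$. Recovering the edge identifies the pair. □

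### B.4 Heavy tails

*Proof of Theorem 3.* Assume $\varepsilon\le1$. Constants depend only on $k,K,\beta,\alpha,\varepsilon$. Take

$$r=\lceil2/\varepsilon\rceil,\quad n=\lceil C_0M^{\varepsilon/2}\rceil,\quad J=\lceil C_1\log M\rceil,\quad H=\lceil C_2L\log M\rceil,$$

where $C_0,C_1,C_2$ are chosen large in that order. Then $nJH\le CL(NL)^\varepsilon$, so the trajectory contains all snapshots.

*Independent snapshots.* Let $\tilde x_v(s)$ retain only those terms of the moving-average representation whose noise times lie in $((s-1)H,sH]$. The vectors $\tilde x(s)$ are i.i.d., and

$$\mathbb E|x_v(s)-\tilde x_v(s)|\le Ce^{-(H-L)/(KL)}.$$

Fix a small constant $\zeta\in(0,1]$, specified in the refit step. For large $C_2$, Markov's inequality and a union bound make all these differences at most $\zeta$, except with probability $1/(3M)$.

For a node $w$, let $\xi_w(s)$ be its own noise term in snapshot $s$. Let $\Psi(v,w)$ be the coefficient of that term in $x_v(s)$, which is also its coefficient in $\tilde x_v(s)$. Then $\Psi(w,w)=1$, and

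$$\Psi(v,w)=0\quad\text{if }v\ne w\text{ and }\mathrm{lag}(v)\ge\mathrm{lag}(w).\tag{3}$$

*Exceedances are rare.* Let $Z$ be a linear combination of noises whose absolute coefficients sum to at most $K$. For $x\ge K$, convexity gives

$$\mathbb E(|Z|-x)_+\le\max_i\mathbb E(K|\xi^i_t|-x)_+\le Cx^{1-\alpha}.$$

Hence $P(|Z|>2x)\le Cx^{-\alpha}$. For large $C_0$ this yields

$$P(|Z|>\theta b/4)\le C_3/n,\tag{4}$$

where $C_3$ does not depend on $C_0$. Set $\pi=\frac12(rK)^{-r}e^{-2K}$ and $B=\lceil4C_3/\pi\rceil$.

*Strong responses receive votes.* Fix nodes $v,w$ with $|\Psi(v,w)|\ge\theta$, and consider one trial. Let $F=\{s:|\xi_w(s)|>b\}$, and let $\tilde A_u=\{s:|\tilde x_u(s)|>\theta b/4\}$ for each node $u$. Call the trial *good* if:

1. $|F|=r$;
2. $|\tilde x_v-\Psi(v,w)\xi_w|$ and $|\tilde x_w-\xi_w|$ are at most $\theta b/4$ on $F$;
3. no $u\ne w$ with $\mathrm{lag}(u)\ge\mathrm{lag}(w)$ has $F\subseteq\tilde A_u$;
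4. $|\tilde A_v|,|\tilde A_w|\le B$.

The size $|F|$ is binomial, with success probability between $1/(Kn)$ and $K/n$. So condition 1 has probability at least $2\pi$ once $n\ge\max(r,2K)$.

The variables in conditions 2 and 3 contain none of the terms $\xi_w(s)$, by construction and by (3). They are therefore independent of $F$. Given condition 1, (4) shows that condition 2 or 3 fails with probability at most

$$2rC_3/n+M(C_3/n)^r\le1/4$$

for large $C_0$. By Markov's inequality, condition 4 fails with probability at most $2C_3/B\le\pi/2$. A trial is thus good with probability at least $\pi$, independently across trials.

Take $C_0$ large enough that $\theta b\ge8$. When the truncation errors are at most 1, every $A_u$ is contained in $\tilde A_u$. A good trial then has $F\subseteq A_v\cap A_w$, and $w$ is the unique node of largest lag in bucket $F$. So $v$ votes for $w$.

By a Chernoff bound and a union bound over $M^2$ pairs, except with probability $1/(3M)$,

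$$|\Psi(v,w)|\ge\theta\ \Longrightarrow\ w\in\mathrm{List}(v).$$

A node votes for at most $2^B$ nodes per trial, so $|\mathrm{List}(v)|\le2^{B+1}/\pi$. Every $C_j^k$ therefore has bounded size.

*The closure contains the parents.* Suppose $\mathcal P_j\not\subseteq C_j^k$. As in Section B.2, some $h<k$ has $\mathcal P_j\cap C_j^{h+1}=\mathcal P_j\cap C_j^h$. Choose $w\in\mathcal P_j\setminus C_j^h$ of smallest lag. Comparing coefficients of $\xi_w$ in the equation for series $j$, and using (3), gives

$$\Psi((j,0),w)=a_{jw}+\sum_{v\in\mathcal P_j\cap C_j^h}a_{jv}\Psi(v,w).$$

Since $w\notin C_j^{h+1}$, each $\Psi$ in this identity has absolute value less than $\theta$. Hence $|a_{jw}|<(1+K)\theta\le\beta$, a contradiction.

*The refit is exact.* For a node set $Q$ of bounded size, $(\Psi(v,w))_{v,w\in Q}$ is unit triangular with entries bounded by $K$. Every noise has variance at least $1/K$. The covariance matrix of $(x_v)_{v\in Q}$ therefore has its eigenvalues bounded below by a positive constant.

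When $Q$ lies in the past and contains $\mathcal P_j$, the population regression vector is $a_j$, padded with zeros. Consequently there is a constant $\chi>0$ such that entrywise errors of at most $\chi$ in the second moments give coefficient errors below $\beta/2$.

By Minkowski's inequality, the variables $x_v$ have uniformly bounded moments of order $(2+\alpha)/2>2$. Clipping at a large constant thus changes each population second moment by at most $\chi/4$. Clipped products are bounded and Lipschitz. For small $\zeta$ and large $C_2$, replacing $x$ by $\tilde x$ changes their population means and their empirical means by at most $\chi/4$ each.

Hoeffding's inequality bounds the remaining sampling error by $\chi/4$ for all $M^2$ pairs, except with probability $1/(3M)$. This bound is uniform, so it covers the data-dependent sets $C_j^k$. Thresholding returns $E^\star$, and the total failure probability is at most $1/M$.

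*Cost.* Reading the snapshots costs $O(MnJ)$. Sorting the bucket labels costs $O(JM\log M)$, and the refits cost $O(NnJ)$. The sum is at most $C(NL)^{1+\varepsilon}$. □
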